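# Beyond Dimension Two, the Limit of Every Unconditionally Convergent Splitting Algorithm Depends on the Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider adaptive algorithms for $0\in\Psi x+\Omega x+\Phi x$ that use the resolvents of $\Psi,\Omega$ and the values of $\Phi$, and that converge weakly to a solution whenever one exists. We ask whether the limit can depend on the sum alone. With exact evaluations, this is possible if and only if the Hilbert space has dimension at most two. More precisely, let $S$ be any maximal monotone operator whose domain lies in a closed affine subspace of codimension two. A suitable splitting of $S$ steers any such algorithm into any prescribed weak neighborhood of any zero of $S$. In separable spaces this also holds, with probability arbitrarily close to one, for randomized algorithms. For deterministic algorithms with inexact evaluations we classify all maximal monotone $S$ with more than one zero: the limit can be made independent of the splitting and the errors exactly when the space is finite-dimensional and $\operatorname{dom}S$ has an interior point. We also give strongly convergent schemes that select the least-norm solution when the sum is maximal monotone or the operators are paramonotone.

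*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K10, 90C25.

*Key words and phrases.* Monotone inclusion; three-operator splitting; least-norm solution; Tikhonov regularization; impossibility theorem.

## 1. Introduction

Let $H$ be a real Hilbert space. We write $P_C$ for the projection onto a nonempty closed convex set $C$, and $F(T)$ for the fixed point set of a mapping $T$. The domain, zero set and resolvent of $A:H\to2^H$ are $\operatorname{dom}A$, $\operatorname{zer}A$ and $J_A=(I+A)^{-1}$. Two classes of operators will be needed:

(i) $\Phi:H\to H$ is *$\lambda$-cocoercive* if $\langle\Phi x-\Phi y,x-y\rangle\ge\lambda\|\Phi x-\Phi y\|^2$ for all $x,y$.

(ii) A monotone operator $A$ is *paramonotone* if $a\in Ax$, $b\in Ay$ and $\langle a-b,x-y\rangle=0$ imply $a\in Ay$ and $b\in Ax$. Subdifferentials of proper lower semicontinuous convex functions are examples.

**Monotone Inclusion Problem.** Fix $\lambda>0$. Given maximal monotone operators $\Psi,\Omega$ and a $\lambda$-cocoercive operator $\Phi$, we seek a point of
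$$Z:=\operatorname{zer}(\Psi+\Omega+\Phi).\tag{1.1}$$
The problem is *consistent* if $Z\ne\emptyset$. We call $(\Psi,\Omega,\Phi)$ a *splitting* of $S=\Psi+\Omega+\Phi$.

In 2017, Davis and Yin [1] reduced (1.1) to a fixed point problem for
$$T_\eta:=J_{\eta\Psi}\circ(2J_{\eta\Omega}-I-\eta\Phi\circ J_{\eta\Omega})+I-J_{\eta\Omega},\qquad \eta\in(0,2\lambda).$$
Boţ, Csetnek and Meier [2] made the Krasnosel'skiĭ–Mann iteration strongly convergent by means of a Tikhonov factor. In 2025, Ungchittrakool and Artsawang [3] added inertia, an Ishikawa-type step and errors:
$$\begin{cases}w_k=u_k+\theta_k(u_k-u_{k-1}),\\ v_k=(1-s_k)w_k+s_kT_\eta w_k,\\ u_{k+1}=(1-t_k)\rho_kv_k+t_kT_\eta(\rho_kv_k)+\varepsilon_k.\end{cases}\tag{1.2}$$
For suitable parameters they proved that $J_{\eta\Omega}w_k\to J_{\eta\Omega}(P_{F(T_\eta)}(0))\in Z$ on every consistent problem.

If $\Omega=0$, this limit is the least-norm solution. In general it depends on the splitting. For example, take $H=\mathbb R$, $\Omega\equiv c$, $\Psi\equiv-c$ and $\Phi=0$. Then $T_\eta=I$ and the limit is $-\eta c$, so every zero of $S=0$ is the limit for some splitting. We ask whether a better algorithm can remove this dependence and still converge on every consistent problem.

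The closest earlier results concern particular methods. Bauschke, Boţ, Hare and Moursi [4] computed the above bias for Douglas–Rachford splitting with paramonotone operators. Alotaibi, Combettes and Shahzad [5] obtained strong convergence to the nearest Kuhn–Tucker pair, an object that itself depends on the splitting. Wang and Wang [6] approached the least-norm solution through a parameterized Douglas–Rachford method. Yamada and Yamagishi [7] selected solutions of convex minimization problems under a qualification condition. On the negative side, Ryu [8] proved impossibility theorems for resolvent splittings without lifting. Here we place no restriction on the form or memory of an algorithm.

Borrowing a term from [8], we call an algorithm *unconditionally convergent* if it converges weakly to a solution of every consistent problem. Our contributions are as follows.

1. Let $S$ be maximal monotone, with domain in a closed affine subspace of codimension two. The limits of *every* unconditionally convergent algorithm over the splittings of $S$ are weakly dense in $\operatorname{zer}S$. In separable spaces, randomization does not prevent this (Theorem 3.1).
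2. With exact evaluations, an unconditionally convergent algorithm whose limit depends only on the sum exists if and only if $\dim H\le2$ (Corollary 3.1).
3. For deterministic algorithms with inexact evaluations, we find all maximal monotone $S$ for which the limit can be independent of the splitting and the errors (Theorem 4.2).
4. With suitable vanishing steps $\eta_k$, scheme (1.2) selects the least-norm solution of every consistent problem with maximal monotone sum. When $\dim H\ge3$, every deterministic algorithm with this property diverges on some consistent problem (Theorem 4.1 and Corollary 4.1).

The proofs use Spingarn's partial inverse [9], resisting oracles in the sense of Nemirovsky and Yudin [10], and diagonal arguments of the kind used for the solvability complexity index [11]. The averaging argument in Theorem 4.1 follows an idea of Passty [12].

Section 2 fixes the model and the tools. Section 3 contains the impossibility theorems and the planar algorithm. Section 4 treats vanishing steps and completes the classification. Section 5 discusses convex minimization and image restoration, and Section 6 closes the paper.

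## 2. Preliminaries

**Definition 2.1.** At step $k$, an *exact algorithm* chooses a query $(z,\eta)\in H\times(0,\infty)$, receives the answer $(J_{\eta\Psi}z,J_{\eta\Omega}z,\Phi z)$, and outputs $x_k\in H$. Queries and outputs are arbitrary functions of the answers received so far.

An *inexact algorithm* also chooses a positive tolerance with each query. It receives any three vectors whose distances from the true values do not exceed that tolerance. Each resulting sequence of steps is a *run*.

A *randomized algorithm* is an exact algorithm whose rules also depend on a random seed. In this case only, we assume that $H$ is separable and that the rules are jointly measurable. Algorithms are deterministic unless stated otherwise.

**Definition 2.2.** An algorithm is *unconditionally convergent* if, in every run on every consistent problem, $(x_k)$ converges weakly to a solution. For randomized algorithms this is required almost surely on each consistent problem. For a deterministic algorithm, $\mathcal L(S)$ denotes the set of limits of all runs on all splittings of $S$.

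A method that makes finitely many evaluations per iteration fits this model by repeating its last output between iterations.

**Lemma 2.1** ([13], [14]). *Let $c_k,\nu_k\ge0$, $\sum\nu_k<\infty$, $\gamma_k\in[0,1]$ and $c_{k+1}\le(1-\gamma_k)c_k+\gamma_k\sigma_k+\nu_k$.*

(1) *If $(\sigma_k)$ is bounded above, then $(c_k)$ is bounded.*

(2) *If $\sum\gamma_k=\infty$ and $\limsup\sigma_k\le0$, then $c_k\to0$.*

**Lemma 2.2** ([1], [4, Corollary 3.7]). *For $\eta\in(0,2\lambda)$, the mapping $T_\eta$ is nonexpansive and*
$$F(T_\eta)=\{x+\eta b:\ b\in\Omega x,\ -b-\Phi x\in\Psi x\}.$$
*Moreover, $Z=J_{\eta\Omega}(F(T_\eta))$, and $Z$ is convex.*

**Lemma 2.3** ([15], [16, Theorem 12.41 and Corollary 12.44]). *Let $A,B$ be maximal monotone.*

(1) *$A+B$ is maximal monotone if $\operatorname{dom}B=H$, or if $\dim H<\infty$ and $0\in\operatorname{int}\operatorname{conv}(\operatorname{dom}A-\operatorname{dom}B)$.*

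(2) *If $\dim H<\infty$ and $\operatorname{int}\operatorname{dom}A=\emptyset$, then $\operatorname{dom}A$ lies in a hyperplane.*

We also use an immediate consequence of the maximality of $A$:
$$\langle n,y-x\rangle\le0\ \text{ for all }y\in\operatorname{dom}A\quad\Longrightarrow\quad Ax+n\subseteq Ax.\tag{2.1}$$

**Lemma 2.4.** *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. If $a_k\to a$, $\sum\|\varepsilon_k\|<\infty$ and $z_{k+1}=(a_k+kTz_k)/(k+1)+\varepsilon_k$, then $z_k\to P_{F(T)}(a)$.*

*Proof.* For $a_k\equiv a$ and $\varepsilon_k\equiv0$ this is Wittmann's theorem [17]. The distance between the perturbed and unperturbed sequences tends to zero by Lemma 2.1. □

## 3. Main Results

We begin with a family of operators indexed by two binary sequences. The tail of the first sequence determines the solution set. The second ensures that a typical query reveals only finitely many bits.

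Let $V$ be a closed subspace of codimension two, and write $H=V\times\mathbb R^2$. For $e,d\in\{0,1\}^{\mathbb N}$, put $\delta_0=1$ and, for $j\ge1$,
$$\delta_j=\begin{cases}16^{-j},&e_j=0,\\ \delta_{j-1},&e_j=1,\end{cases}\qquad c_j=\sum_{i=1}^jd_i4^{-i},\qquad I_j=[c_j-4^{-j},c_j+4^{-j}].$$
The sequence $(\delta_j)$ is nonincreasing; let $\delta$ be its limit. The number $c=\lim c_j$ depends continuously and injectively on $d$, and $0\le c-c_j\le4^{-j}/3$.

For $x\in V$ and $w=(\alpha,\beta)$ with $\alpha\ge0$, define
$$f_{e,d}(x,w)=\sup_{j\ge1}\big\{\delta_j\|x\|-16^{-j}\alpha+4^{-j}\operatorname{dist}(\beta,I_j)\big\},\tag{3.1}$$
and set $f_{e,d}=+\infty$ for $\alpha<0$. This function is proper, convex and lower semicontinuous. Define $\Psi_{e,d}$ by
$$(g,w)\in\Psi_{e,d}(x,\xi)\iff(g,\xi)\in\partial f_{e,d}(x,w).$$
Exchanging $\xi$ and $w$ preserves the monotonicity pairing, so $\Psi_{e,d}$ is maximal monotone [9].

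For $z=(z_0,z')$ with $z'=(z_1,z_2)$, the optimality condition shows that $J_{\eta\Psi_{e,d}}z=(x,z'-\eta w)$, where $(x,w)$ is the unique minimizer of
$$f_{e,d}(x,w)+\frac1{2\eta}\|x-z_0\|^2+\frac1{2\eta}\|\eta w-z'\|^2.\tag{3.2}$$

**Lemma 3.1.** *Let $S$ be maximal monotone, with $\operatorname{dom}S\subseteq V$ and $0\in S0$. Then $(\Psi_{e,d},S,0)$ is consistent for all $e,d$. Moreover:*

(1) *If $e$ is eventually $0$, then $\Psi_{e,d}+S=S$.*

(2) *If $e$ is eventually $1$, then $\Psi_{e,d}+S$ is maximal monotone and its only zero is $0$.*

*Proof.* Write $f=f_{e,d}$. By (2.1), $Sx+V^\perp=Sx$. Letting $j\to\infty$ in (3.1) gives $f(x,w)\ge\delta\|x\|$. Since $f(0,(0,c))=0$, the set $\Psi_{e,d}(0)$ meets $V^\perp$. Hence $0$ is a solution.

Suppose that $e$ is eventually constant. Then $\delta_j-\delta\le\sigma16^{-j}$ for some $\sigma>0$ and all $j$. Consequently
$$\min_wf(x,w)=\delta\|x\|=:m(x),$$
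with the minimum attained at $w=(\sigma\|x\|,c)$. Now $(g,0)\in\partial f(x,w)$ holds exactly when $f(x,w)=m(x)$ and $g\in\partial m(x)$. It follows that
$$\Psi_{e,d}+S=S+\partial(m\circ P_V),$$
which is maximal monotone by Lemma 2.3.

In case (1), $\delta=0$. In case (2), $\delta>0$. If $x$ is a zero, then some $a\in Sx$ satisfies $0\le\langle a,x\rangle=-\delta\|x\|$, so $x=0$. □

Call a query $(z,\eta)$ *regular* for $d$ if $z_2\ne\eta c$.

**Lemma 3.2.** *Let $(z,\eta)$ be regular for $d$, and let $(x,(\alpha,\beta))$ minimize (3.2). Then $\tau:=|\beta-c|>0$. If $i\ge1$ satisfies*
$$4^{-i}(\alpha+4)\le\tau/4,\tag{3.3}$$
*then $J_{\eta\Psi_{e',d'}}z=J_{\eta\Psi_{e,d}}z$ whenever $e',d'$ agree with $e,d$ in their first $i$ places.*

*Proof.* The distance from $c+h$ to $I_j$ is at most $|h|$, and it vanishes unless $4^{-j}<\frac32|h|$. Therefore
$$0\le f_{e,d}(x,(\alpha,c+h))-f_{e,d}(x,(\alpha,c))\le\tfrac32h^2.$$
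If $\beta=c$, differentiating (3.2) in $\beta$ would give $z_2=\eta c$. Thus $\tau>0$.

Consider any point $(x',(\alpha',\beta'))$ with $0\le\alpha'<\alpha+1$ and $|\beta'-\beta|<\tau/4$. Let $c'$ and $I_j'$ be associated with $d'$. Since $c,c'\in I_i$ and $c'\in I_j'$,
$$\operatorname{dist}(\beta',I_i)\ge\tfrac34\tau-2\cdot4^{-i},\qquad\operatorname{dist}(\beta',I'_j)\le\tfrac54\tau+2\cdot4^{-i}.$$
The coefficients of $\|x'\|$ in (3.1) are nonincreasing. So for $j>i$, the $i$th term of $f_{e',d'}$ exceeds its $j$th term by at least
$$4^{-i}\Big(\tfrac7{16}\tau-4^{-i}\big(\alpha+\tfrac72\big)\Big)>0.$$
The same holds for $f_{e,d}$. Hence the two functions coincide near $(x,(\alpha,\beta))$. This point is thus a local, and by convexity global, minimizer of (3.2) for $e',d'$. □

**Theorem 3.1.** *Consider an exact algorithm, deterministic or randomized. Suppose that it converges weakly almost surely on every consistent problem, and that its limit is almost surely a solution whenever the sum is maximal monotone.*

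*Let $S$ be maximal monotone, with domain in a closed affine subspace of codimension two. For every $p\in\operatorname{zer}S$, every weak neighborhood $U$ of $p$ and every $\epsilon\in(0,1)$, there is a splitting of $S$ on which the limit lies in $U$ with probability at least $1-\epsilon$. If the algorithm converges strongly, $U$ may be any norm neighborhood.*

*Proof.* After a translation, $p=0$ and $\operatorname{dom}S\subseteq V$. Choose a seminorm $\pi(x)=\max_{i\le r}|\langle h_i,x\rangle|$ with $\{\pi<1\}\subseteq U$. In the strong case, let $\pi$ be a multiple of the norm. Suppose, to the contrary, that on every splitting of $S$,
$$\mathbb P\big(\lim_k\pi(x_k)\ge1\big)>\epsilon.\tag{3.4}$$
We run the algorithm on $(\Psi_{e,d},S,0)$.

*Step 1: almost all runs make only regular queries.* Fix $e$ and the seed. Let $G_k$ be the set of $d$ for which the first $k$ queries are regular. We claim that $G_k$ is open, that its complement is countable, and that the first $k$ answers are locally constant on $G_k$.

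This is trivial for $k=0$. If it holds for $k$, then $G_k$ is a countable union of cylinder sets on each of which the next query is constant. In each such set, that query is irregular for at most one $d$. At every other $d$, regularity persists nearby, and the answer is locally constant by Lemma 3.2. This proves the claim.

Now let the bits of $d$ be independent, fair and independent of the seed. For fixed $e$, all queries, answers and outputs are measurable. In the deterministic case this follows from the claim. In the randomized case it follows from Definition 2.1, because the minimizer of (3.2) is continuous in $(d,z,\eta)$. By Fubini's theorem, all queries are almost surely regular.

Let $m_k$ be the least $i\ge1$ that satisfies (3.3) for each of the first $k$ queries. It is almost surely finite. By Lemma 3.2, changing $e$ after its $m$th place leaves $x_1,\dots,x_k$ unchanged on the event $\{m_k\le m\}$. The probability of this event tends to one as $m\to\infty$.

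*Step 2: construction of $e$.* If $e$ is eventually $0$, then Lemma 3.1(1), (3.4) and Fatou's lemma give
$$\mathbb P(\pi(x_k)>2/3)>\epsilon\quad\text{for all large }k.\tag{3.5}$$
If $e$ is eventually $1$, then Lemma 3.1(2) gives $\pi(x_k)\to0$ almost surely, so
$$\mathbb P(\pi(x_k)\ge1/3)<\epsilon/2\quad\text{for all large }k.\tag{3.6}$$
For a fixed $k$, Step 1 shows that either strict inequality survives all changes of $e$ beyond a sufficiently long prefix.

We may therefore append blocks of zeros and ones alternately. This produces one sequence $e$ and times $k_1<l_1<k_2<l_2<\cdots$ such that the inequality in (3.5) holds at every $k_n$, and that in (3.6) at every $l_n$. Hence
$$\mathbb P\big(\pi(x_{k_n})-\pi(x_{l_n})>1/3\big)>\epsilon/2\quad\text{for all }n.$$
But $(\Psi_{e,d},S,0)$ is consistent for every $d$, so $\pi(x_k)$ converges almost surely. This is a contradiction. □

**Remark 3.1.** The proof keeps $\Omega=S$ and $\Phi=0$ throughout. The theorem therefore holds even if the algorithm is given these two operators in full.

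The plane behaves differently. The next algorithm is designed to show sharpness, with no attempt at efficiency.

**Theorem 3.2.** *If $\dim H\le2$, there is an unconditionally convergent exact algorithm whose limit depends only on $Z$. There is also an exact algorithm that converges to $P_{\overline Z}(0)$ on every consistent problem.*

*Proof.* By adding coordinates on which $\Psi=I$ and $\Omega=\Phi=0$, we may assume $H=\mathbb R^2$. Put $T=T_\lambda$ and $F=F(T)$. We first construct finite sets $E_k$, each from finitely many queries, such that
$$\sup_{z\in E_k}\operatorname{dist}(z,F)\to0,\qquad\operatorname{dist}(z,E_k)\to0\quad\text{for each }z\in F.\tag{3.7}$$

Fix a dense sequence $(z_j)$, and at stage $k$ evaluate $Tz_1,\dots,Tz_k$. If three noncollinear points among $z_1,\dots,z_k$ are fixed, let $E_k=F\cap\{z_1,\dots,z_k\}$. This eventually happens exactly when $\operatorname{int}F\ne\emptyset$, and then (3.7) holds.

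Otherwise, put
$$O_k=\{z:\|Tz_j-z\|\le\|z_j-z\|\text{ for all }j\le k\}.$$
These closed convex sets decrease, and $\bigcap O_k=F$ by density. Let $B_R$ be the closed ball of radius $R$ about $0$. Let $R_k$ be the largest integer $R\in[0,k]$ for which $O_k\cap B_R$ has area at most $1$. Take for $E_k$ a finite $1/k$-net contained in $O_k\cap B_{R_k}$.

Assume $\operatorname{int}F=\emptyset$. Then $F$ has area zero, so $R_k\to\infty$. This gives the second part of (3.7).

Suppose the first part fails. Along a subsequence there are $\zeta_k\in E_k$ with $\operatorname{dist}(\zeta_k,F)\ge\epsilon>0$. Put $y_k=P_F(\zeta_k)$. The point of $[y_k,\zeta_k]$ at distance $\epsilon$ from $y_k$ belongs to $O_k$ and has distance $\epsilon$ from $F$. Such points have no cluster point, because $\bigcap O_k=F$. Hence $\|y_k\|\to\infty$.

Thus $F$ is a line or a half-line, and $\zeta_k-y_k$ is eventually perpendicular to it. For large $k$, the set $F\cap B_{R_k}$ contains a segment of length $R_k/2$. So $O_k\cap B_{R_k}$ contains a triangle of area at least $\epsilon R_k/4>1$, a contradiction. This proves (3.7).

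Let $C_k=\operatorname{conv}J_{\lambda\Omega}(E_k)$, with $C_k=\{0\}$ if $E_k$ is empty. By Lemma 2.2, (3.7) also holds with $C_k,Z$ in place of $E_k,F$. Hence $P_{C_k}(y)\to P_{\overline Z}(y)$ for every $y$. The output $P_{C_k}(0)$ proves the second assertion.

For the first assertion, choose $\omega_j>0$ with $\sum\omega_j=1$ and $\sum\omega_j\|z_j\|<\infty$, and output $\sum_j\omega_jP_{C_k}(z_j)$. By dominated convergence the limit is
$$\bar x=\sum_j\omega_jP_{\overline Z}(z_j).$$
The points $P_{\overline Z}(z_j)$ are dense in $\overline Z$. So a linear functional that attains its maximum over $\overline Z$ at $\bar x$ is constant on $\overline Z$. Therefore $\bar x\in\operatorname{ri}\overline Z\subseteq Z$. □

**Corollary 3.1.** *An unconditionally convergent exact algorithm whose limit depends only on $\Psi+\Omega+\Phi$ exists if and only if $\dim H\le2$.*

*Proof.* If $\dim H\le2$, use Theorem 3.2. Otherwise, apply Theorem 3.1 to the normal cone operator of a nondegenerate closed segment. □

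We turn to inexact evaluations. Here codimension one already suffices, however small the tolerances chosen by the algorithm.

**Theorem 3.3.** *Let $S$ be maximal monotone, with domain in a closed hyperplane. For every unconditionally convergent inexact algorithm, $\mathcal L(S)$ is weakly dense in $\operatorname{zer}S$.*

*Proof.* Suppose not. After a translation, $0\in S0$, $\operatorname{dom}S\subseteq V$ with $H=V\times\mathbb R$, and $\pi\ge1$ on $\mathcal L(S)$ for some weakly continuous seminorm $\pi$.

Delete $\beta$ and the distance term from (3.1), obtaining $f_e$ and $\Psi_e$. Formula (3.2) and Lemma 3.1 hold with the same proofs.

If $e,e'$ agree in their first $i$ places, then for $\alpha\ge0$ both $f_e$ and $f_{e'}$ lie between the maximum of the first $i$ terms and that maximum plus $16^{-i}\alpha$. The function (3.2) is strongly convex with modulus $\mu=\min\{\eta,1/\eta\}$. Its minimizers $v=(x,\alpha)$ for $e$ and $v'=(x',\alpha')$ for $e'$ therefore satisfy
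$$\mu\|v-v'\|^2\le16^{-i}(\alpha+\alpha')\le16^{-i}(2\alpha+\|v-v'\|).$$
Thus an exact answer for $e$ is admissible for every $e'$ that shares a sufficiently long prefix with $e$.

We build a run in phases. At the start of each phase we have a finite binary word, and all earlier answers are admissible for all its extensions. Extend the word by zeros and continue the run with exact answers. This is a run on a splitting of $S$, so eventually $\pi(x_k)>2/3$. Stop there, and fix enough of the zeros to keep all answers admissible for all extensions. Next, extend by ones in the same way until $\pi(x_k)<1/3$, as Lemma 3.1(2) permits.

Alternating these phases gives a run on a consistent problem in which $\pi(x_k)$ diverges. This is a contradiction. □

In infinite dimension, no condition on the domain can restore independence of the splitting. To prove this we move a skew operator between $\Psi$ and $\Omega$. Unbounded skew operators were used in [4, Example 3.11] to produce a nonclosed solution set.

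**Lemma 3.3.** *Let $A_1,A_2$ be maximal monotone, and suppose that $\operatorname{dom}A_1\cap\operatorname{dom}A_2$ spans an infinite-dimensional subspace. Let $q\ne0$, $\epsilon>0$, $R>0$ and finitely many queries $(z,\eta)$ be given. There is a bounded skew linear operator $L$ with $\|Lq\|\ge R$ such that, for all these queries and $i=1,2$,*
$$\|J_{\eta(A_i\pm L)}z-J_{\eta A_i}z\|<\epsilon.$$

*Proof.* Let $G$ be the span of $q$ and all the points $J_{\eta A_i}z$. Choose $y_+,y_-\in\operatorname{dom}A_1\cap\operatorname{dom}A_2$ linearly independent modulo $G$. Choose $g_0\perp G$ with $\langle g_0,y_\pm\rangle=\pm2$, and a unit vector $f$ orthogonal to $G$, $y_+$ and $y_-$.

Let $g=g_0+\tau q$, where $\tau>0$ is small enough that $\pm\langle g,y_\pm\rangle\ge1$. For $M>0$, put
$$Lx=M\big(\langle g,x\rangle f-\langle f,x\rangle g\big).$$
Then $\|Lq\|=M\tau\|q\|^2$.

Fix a query, a sign and $A=A_i$. Let $x=J_{\eta A}z$ and $x'=J_{\eta(A\pm L)}z$. Write $v=\pm Lx'=\alpha f+\beta g$. Since $\langle v,x'\rangle=0$ and $(z-x')/\eta-v\in Ax'$, monotonicity gives
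$$\eta\langle v,y\rangle\ge\|x'-y\|^2-\langle x'-y,z-y-\eta a\rangle\qquad(a\in Ay).\tag{3.8}$$
The right side is at least $-\frac14\|z-y-\eta a\|^2$. Taking $y=y_+$ and $y=y_-$ therefore bounds $|\beta|$ independently of $\tau$ and $M$. Taking $y=x$ and $a=(z-x)/\eta$ in (3.8) gives
$$\|x'-x\|^2\le\eta\beta\tau\langle q,x\rangle.$$
Choose first $\tau$ small and then $M$ large. □

**Theorem 3.4.** *Let $\dim H=\infty$, and let $S$ be maximal monotone with at least two zeros. For every unconditionally convergent inexact algorithm, $\mathcal L(S)$ contains at least two points.*

*Proof.* The splitting $(S,0,0)$ shows that $\mathcal L(S)\ne\emptyset$. Suppose that $\mathcal L(S)=\{q\}$. Translate another zero to the origin, so that $0\in S0$ and $q\ne0$. By Theorem 3.3, $\operatorname{dom}S$ spans an infinite-dimensional subspace.

We construct a run together with splittings
$$\mathcal P_n=(S+K_n,-K_n,0),$$
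where $K_0=0$ and each $K_n$ is bounded and skew. We also keep a finite list of requirements. Each says that a specified value $J_{\eta\Psi}z$ or $J_{\eta\Omega}z$ lies in a specified closed ball. For the current splitting, every listed value will be in the interior of its ball.

At stage $n\ge1$, all earlier answers are admissible for $\mathcal P_{n-1}$. Continue with exact answers for this splitting. The outputs would converge weakly to $q$, so we can stop at a time $k_n$, later than all previous stopping times, with
$$|\langle x_{k_n}-q,x_{k_m}-q\rangle|\le1/n\qquad(m<n).\tag{3.9}$$
Add to the list the requirements that the new answers be admissible.

Lemma 3.3 gives $K_n=K_{n-1}+L$ with $\|K_nq\|>n$, such that each listed value moves by less than $2^{-n}$ and stays in the interior of its ball. Put
$$y=q+\frac{K_nq}{\|K_nq\|},\qquad z=y-K_ny.$$
Then $J_{-K_n}z=y$ and $\langle y-q,z-y\rangle=-\|K_nq\|<-n$. Add the requirement that $J_\Omega z$ lie in a closed ball about $y$ so small that all its points $y'$ satisfy
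$$\|y'-q\|\le2,\qquad\langle y'-q,z-y'\rangle\le-n.\tag{3.10}$$
This completes stage $n$.

Each listed resolvent value converges as $n\to\infty$. For each of the two operators, the limiting pairs $(x,(z-x)/\eta)$, together with $(0,0)$, form a monotone set. Extend these two sets to maximal monotone operators $\Psi$ and $\Omega$. The problem $(\Psi,\Omega,0)$ has the solution $0$ and satisfies every requirement.

Our run is therefore a run on this problem, and it converges weakly to a solution $x_\infty$. Letting first $n$ and then $m$ tend to infinity in (3.9) gives $x_\infty=q$. So there is some $b\in\Omega q$. Monotonicity and (3.10), with $y'=J_\Omega z$, yield
$$0\le\langle y'-q,z-y'-b\rangle\le-n+2\|b\|$$
for every $n$, which is impossible. □

## 4. Algorithms for Least-Norm Solutions of Monotone Inclusions

We now let the step size in (1.2) tend to zero. The resulting method supplies the positive half of the classification.

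---

**Algorithm 4.1** Inertial Ishikawa-type splitting with vanishing steps

**Initialization:** Choose $u_0,u_1\in H$ and parameters as in Assumption 1. Write $T_k=T_{\eta_k}$.

**Iterative Steps:** For $k=1,2,\dots$, compute:

**Step 1.** $w_k=u_k+\theta_k(u_k-u_{k-1})$, and output $x_k=J_{\eta_k\Omega}w_k$.

**Step 2.** $v_k=(1-s_k)w_k+s_kT_kw_k$.

**Step 3.** $u_{k+1}=(1-t_k)\rho_kv_k+t_kT_k(\rho_kv_k)+\varepsilon_k$.

---

**Assumption 1.** *Put $\gamma_k=1-\rho_k$ and $\kappa_k=\gamma_k/(\eta_k(s_k+t_k))$.*

(1) *$(\eta_k)\subseteq(0,\lambda]$ is nonincreasing and tends to $0$.*

(2) *$s_k\in[s,1]$ for some $s>0$, and $t_k\in[0,1]$.*

(3) *$\gamma_k\in(0,1)$, $\sum\gamma_k=\infty$, $\kappa_k\to0$ and $\sum|\kappa_{k+1}-\kappa_k|<\infty$.*

(4) *$\theta_k\ge0$ and $\sum(\theta_k\|u_k-u_{k-1}\|+\|\varepsilon_k\|)<\infty$.*

**Remark 4.1.** Conditions (1)–(3) hold for $\eta_k=\lambda/\sqrt{k+1}$, $\gamma_k=1/(k+1)$, $s_k=1-2^{-k}$ and $t_k=1/2$. The inertial part of (4) can be enforced as in [3, Remark 3.2]. Evaluation errors of size at most $2^{-k}$ in iteration $k$ contribute a summable term to $\varepsilon_k$ and a vanishing error to $x_k$.

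**Lemma 4.1.** *Let $\eta\in(0,\lambda]$, $\tau\in[0,1]$, $a\in\Psi y$, $b\in\Omega y$ and $g=a+b+\Phi y$. For $z\in H$, put $x=J_{\eta\Omega}z$ and $r=z-T_\eta z$. Then*
$$\|z-\tau r-y-\eta b\|^2\le\|z-y-\eta b\|^2-\tfrac\tau2\|r\|^2-2\tau\eta\langle g,x-r-y\rangle.$$

*Proof.* By the definition of $T_\eta$,
$$b':=(z-x)/\eta\in\Omega x,\qquad a':=r/\eta-b'-\Phi x\in\Psi(x-r).\tag{4.1}$$
Put $\Delta=\Phi x-\Phi y$, so that $r=\eta(a'-a+b'-b+\Delta+g)$. Monotonicity and cocoercivity give
$$\langle r,x-y\rangle\ge\eta\langle a'-a,r\rangle+\eta\lambda\|\Delta\|^2+\eta\langle g,x-y\rangle.$$
Adding $\eta\langle r,b'-b\rangle$, we obtain
$$\begin{aligned}\langle r,z-y-\eta b\rangle&\ge\|r\|^2-\eta\langle r,\Delta\rangle+\eta\lambda\|\Delta\|^2+\eta\langle g,x-r-y\rangle\\&\ge\tfrac34\|r\|^2+\eta\langle g,x-r-y\rangle.\end{aligned}$$
Expanding the square proves the claim. □

**Theorem 4.1.** *Suppose that $\Psi+\Omega+\Phi$ is maximal monotone, $Z\ne\emptyset$ and Assumption 1 holds. Then the outputs of Algorithm 4.1 converge strongly to $\hat x=P_Z(0)$.*

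*Proof.* Below, $M$ denotes a constant and $(\nu_k)$ a summable nonnegative sequence. Both may change from line to line.

*Step 1: reference points.* Define the closed convex cone
$$N=\{n:\langle n,y-y'\rangle\le0\text{ for all }y\in\operatorname{dom}\Omega,\ y'\in\operatorname{dom}\Psi\}.$$
Put $\hat n=P_N(-\hat x)$ and $p=\hat x+\hat n$. Since $N\perp Z-Z$, the projection inequalities give
$$\langle-p,x+n-p\rangle=\langle-\hat x,x-\hat x\rangle+\langle-\hat x-\hat n,n-\hat n\rangle\le0\tag{4.2}$$
for all $x\in Z$ and $n\in N$.

Choose $\hat b\in\Omega\hat x$ with $-\hat b-\Phi\hat x\in\Psi\hat x$. By (2.1), $\hat b+\hat n/\eta_k$ has the same two properties. Hence $p_k:=p+\eta_k\hat b$ is a fixed point of $T_k$, and $J_{\eta_k\Omega}p_k=\hat x$. Since $\sum\|p_{k+1}-p_k\|<\infty$,
$$\|u_{k+1}-p_{k+1}\|\le\rho_k\|u_k-p_k\|+\gamma_k\|p_k\|+\nu_k.$$
By Lemma 2.1, the sequences $u_k,w_k,v_k,x_k$ and $r_k:=w_k-T_kw_k$ are bounded.

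*Step 2: weighted averages.* For any scalar or vector sequence $(h_k)$, put $\bar h_0=0$ and $\bar h_k=\rho_k\bar h_{k-1}+\gamma_kh_k$. The weights are nonnegative, their total increases to one, and each fixed weight tends to zero. Thus averaging preserves limits.

Fix $y,a,b,g$ as in Lemma 4.1, and put $D_k=\|u_k-y-\eta_kb\|^2$. The mapping $Y_k=T_k-(I-J_{\eta_k\Omega})$ sends $z$ to the point $x-r$ of that lemma, and it is $2$-Lipschitz. Hence
$$Y_kw_k=x_k-r_k,\qquad\|Y_k(\rho_kv_k)-x_k\|\le3\|r_k\|+M\gamma_k.$$
Apply Lemma 4.1 with $(z,\tau)=(w_k,s_k)$ and with $(z,\tau)=(\rho_kv_k,t_k)$. Passing from $v_k$ to $\rho_kv_k$ changes the squared distance by at most $M\gamma_k$. Using $M\eta_k\|r_k\|\le\frac s4\|r_k\|^2+M^2\eta_k^2/s$, we get
$$2\eta_k(s_k+t_k)\langle g,x_k-y\rangle+\tfrac s4\|r_k\|^2\le D_k-D_{k+1}+M(\gamma_k+\eta_k^2)+\nu_k.$$
Multiply by $\kappa_k$. Since $\kappa_k\ge\gamma_k/(2\lambda)$ and $\kappa_k(\gamma_k+\eta_k^2)=o(\gamma_k)$, the numbers
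$$h_k=2\langle g,x_k-y\rangle+\frac s{8\lambda}\|r_k\|^2$$
satisfy $\gamma_kh_k\le\kappa_k(D_k-D_{k+1})+o(\gamma_k)+\nu_k$. For $E_k=\bar h_k+\kappa_kD_{k+1}$, it follows that
$$E_k\le\rho_kE_{k-1}+(\kappa_k-\kappa_{k-1}+\gamma_k\kappa_{k-1})D_k+o(\gamma_k)+\nu_k.$$
By Assumption 1(3), Lemma 2.1 applies to $\max\{E_k,0\}$. Therefore $\limsup\bar h_k\le0$.

Taking $y=\hat x$ and $g=0$ shows that the averages of $\|r_k\|^2$, and hence those of $\|r_k\|$, tend to zero. For general $(y,g)$, every weak cluster point $x$ of $(\bar x_k)$ satisfies $\langle g,x-y\rangle\le0$. Maximality of the sum gives $x\in Z$.

Put $n_k=w_k-x_k$. For $b\in\Omega y$ and $a\in\Psi y'$, (4.1) gives
$$\langle n_k-\eta_kb,x_k-y\rangle\ge0,\qquad\langle r_k-n_k-\eta_k(\Phi x_k+a),x_k-r_k-y'\rangle\ge0.$$
Adding these yields $\langle n_k,y-y'\rangle\le M(\eta_k+\|r_k\|)$. Thus all weak cluster points of $(\bar n_k)$ lie in $N$. By (4.2),
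$$\limsup_k\langle-p,\bar w_k-p\rangle\le0.\tag{4.3}$$

*Step 3: strong convergence.* Let $c_k=\|u_k-p_k\|^2$. Since $\rho_kv_k-p_k=\rho_k(v_k-p_k)-\gamma_kp_k$,
$$c_{k+1}\le\rho_kc_k+2\gamma_k\langle-p_k,\rho_kv_k-p_k\rangle+\nu_k\le\rho_kc_k+\gamma_k\ell_k+\nu_k,$$
where $\ell_k=2\langle-p,w_k-p\rangle+M(\|r_k\|+\gamma_k+\eta_k)$. Equivalently,
$$c_{k+1}-\bar\ell_k\le\rho_k(c_k-\bar\ell_{k-1})+\nu_k.$$
Lemma 2.1 gives $\limsup(c_{k+1}-\bar\ell_k)\le0$. Step 2 and (4.3) give $\limsup\bar\ell_k\le0$. Hence $c_k\to0$, and $\|x_k-\hat x\|\le\|w_k-p_k\|\to0$. □

No redesign of the method can extend this conclusion to all consistent problems, or even retain convergence on them, once $\dim H\ge3$.

**Corollary 4.1.** *Let $\dim H\ge3$. Suppose that a deterministic exact algorithm converges weakly to $P_Z(0)$ on every consistent problem with maximal monotone sum. Then its outputs have no weak limit on some consistent problem.*

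*Proof.* Otherwise Theorem 3.1 applies. For the normal cone operator of a segment $[0,p]$ with $p\ne0$, it gives a splitting on which the limit is not $0$. □

We can now complete the classification.

**Theorem 4.2.** *Let $S$ be maximal monotone with at least two zeros. The following are equivalent:*

(1) *For some unconditionally convergent inexact algorithm, $\mathcal L(S)$ is a single point.*

(2) *$\dim H<\infty$ and $\operatorname{int}\operatorname{dom}S\ne\emptyset$.*

*In each finite-dimensional space, one such algorithm gives $\mathcal L(S)=\{P_{\operatorname{zer}S}(0)\}$ for all $S$ satisfying (2).*

*Proof.* The implication (1)$\Rightarrow$(2) follows from Theorems 3.3 and 3.4 and Lemma 2.3(2).

Let $\dim H<\infty$, and fix a dense sequence $(\zeta_j)$. At stage $k$, perform one step of the iteration in Lemma 2.4 with $T=T_\lambda$ and $a_k=0$, and output $J_{\lambda\Omega}z_k$. Use tolerance $2^{-k}$ for these evaluations. In addition, obtain approximations $y_j$ of $J_\Psi\zeta_j$ and $y_j'$ of $J_\Omega\zeta_j$ for all $j\le k$, with tolerance $1/k$. Test whether
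$$\{x:\|x\|\le3/k\}\subseteq\operatorname{conv}\{y_i-y'_j:i,j\le k\}.$$
At the first success, switch permanently to Algorithm 4.1, with $\theta_k=0$ and the parameters and tolerances of Remark 4.1.

Consider a run on a consistent problem. If the test never succeeds, the outputs converge to a solution by Lemmas 2.2 and 2.4.

The support functions of the tested hull and of its error-free counterpart differ by at most $2/k$ on unit vectors. So a success implies $0\in\operatorname{int}\operatorname{conv}(\operatorname{dom}\Psi-\operatorname{dom}\Omega)$. The sum is then maximal monotone by Lemma 2.3, and the outputs converge to $P_Z(0)$ by Theorem 4.1. Thus the algorithm is unconditionally convergent.

Finally, let the problem be a splitting of an operator $S$ satisfying (2). The set $\operatorname{dom}\Psi-\operatorname{dom}\Omega$ contains $\operatorname{dom}S-\operatorname{dom}S$, which is a neighborhood of $0$. The points $J_\Psi\zeta_i-J_\Omega\zeta_j$ are dense in the former set. Hence some finite error-free hull contains a ball of radius $r>0$ about $0$. The test therefore succeeds for large $k$, once $5/k\le r$. □

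## 5. Applications to Convex Minimization and Image Restoration

The obstruction of Section 3 disappears if selection is required only for paramonotone splittings. The following method subtracts the bias identified in [4].

---

**Algorithm 5.1** Splitting with a corrected anchor

**Initialization:** Choose $z_1,u_1\in H$ and $\eta\in(0,2\lambda)$.

**Iterative Steps:** For $k=1,2,\dots$, output $x_k=J_{\eta\Omega}u_k$ and compute:

**Step 1.** $z_{k+1}=\frac k{k+1}T_\eta z_k$.

**Step 2.** $u_{k+1}=\frac1{k+1}(z_k-J_{\eta\Omega}z_k)+\frac k{k+1}T_\eta u_k$.

---

**Proposition 5.1.** *Algorithm 5.1 converges strongly to a solution of every consistent problem. If $\Psi$ and $\Omega$ are paramonotone, the limit is $P_Z(0)$.*

*Proof.* Write $F=F(T_\eta)$. By Lemmas 2.2 and 2.4, $z_k\to\bar x+\eta\bar b$, where $\bar b\in\Omega\bar x$ and $-\bar b\in(\Psi+\Phi)\bar x$. Hence $z_k-J_{\eta\Omega}z_k\to\eta\bar b$. A second use of Lemma 2.4 gives $x_k\to J_{\eta\Omega}P_F(\eta\bar b)\in Z$.

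If $\Psi$ is paramonotone, cocoercivity shows that $\Psi+\Phi$ is paramonotone. Applied to $\eta\Omega$ and $\eta(\Psi+\Phi)$, [4, Corollary 5.5 and Theorem 6.7(i)] state that $Z$ is closed and
$$J_{\eta\Omega}P_F(y)=P_Z(y-\eta\bar b)\qquad(y\in H).$$
Take $y=\eta\bar b$. □

As an example, consider the restoration model
$$\min_{x\in\mathbb R^n}\ \tfrac12\|Bx-y\|^2+\tau\|x\|_1+f(x).$$
Here $B\ne0$ is a blur matrix, $\tau>0$, and $f$ is a proper lower semicontinuous convex function, such as a total variation penalty with pixel constraints. Take $\Psi=\partial f$, $\Omega=\tau\partial\|\cdot\|_1$, $\Phi x=B^*(Bx-y)$ and $\lambda=\|B\|^{-2}$. The sum is the subdifferential of the objective. Whenever a minimizer exists, Algorithms 4.1 and 5.1 both converge to the minimizer of least norm.

## 6. Conclusion

The dependence of the limit of (1.2) on the splitting is shared by every unconditionally convergent algorithm once $\dim H\ge3$. For maximal monotone operators with domain of codimension at least two, the splitting can move the limit weakly close to any zero. With inexact evaluations, Theorem 4.2 identifies exactly the maximal monotone operators for which a deterministic algorithm can avoid such dependence.

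Least-norm selection remains available in two forms. Algorithm 4.1 provides it for all maximal monotone sums, at the cost of unconditional convergence. Algorithm 5.1 keeps unconditional convergence and provides it for all paramonotone splittings.

We have not obtained a full analogue of Theorem 4.2 for exact evaluations. In dimension at least three, that would require classifying the operators whose domains have codimension at most one.
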